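# Rank-Free Oracle Inequalities and Minimax Rates for Multilayer Tensor Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multilayer tensor factorization predicts utilities from individual and subgroup factors fitted under a ridge penalty. Bi, Qu and Shen proved its consistency. Their constants depend in an unspecified way on the dimensions and the working rank, and their exponent for a general loss deteriorates with the number of parameters. We prove an oracle inequality that is explicit in all dimensions, has no logarithmic factor, and is free of the working rank once the penalty exceeds a threshold. We then determine the minimax risk of the multilayer model up to constants, with known or unknown subgroups, when the noise is at least as large as the entries. For order $d\ge3$, we show that the ridge penalty retains the parametric rate at a low-rank tensor however much the rank is over-specified. As a special case, the rate $(n/N)^{1/2}$ for max-quasinorm tensor completion from $N$ entries improves to the optimal rate $(n/N)^{1-1/d}$.

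## 1. Introduction

A context-aware recommender system predicts the entries of a tensor indexed by users, items and contexts. Very few entries are observed, and many subjects have no record at all. The recommendation engine of multilayers (REM) of Bi, Qu and Shen (2018) addresses this "cold-start" problem. It adds a subgroup factor to each individual factor of a Canonical Polyadic (CP) decomposition and fits both layers under a ridge penalty.

Let $N$ be the sample size, $d$ the order, $n$ the largest dimension and $r$ the working rank. For bounded factors, Theorem 4.1 of Bi, Qu and Shen gives a squared error of order $\max(N^{-1},\lambda)$, where $\lambda$ is the penalization coefficient. Their Theorem 4.2 treats a general loss, with an exponent that tends to zero as the number of parameters grows.

Much has since been learned about single-layer models. Xia, Yuan and Zhang (2021) and Cai et al. (2022) obtain nearly optimal rates in polynomial time for incoherent tensors of known rank, from about $n^{d/2}$ entries. Chen et al. (2026) handle an unknown rank through an $\ell_{2,0}$ penalty on discretized factors, with logarithmic factors. Without a rank constraint, Ghadermarzy, Plan and Yılmaz (2019) prove the rate $(n/N)^{1/2}$ under a max-quasinorm constraint; Harris and Zhu (2021) treat deterministic designs. Bazerque, Mateos and Giannakis (2013) and Fan et al. (2023) identify the ridge penalty with an $\ell_{2/d}$ penalty on the CP weights. The generalization bounds of Fan et al. require orthogonal factors or depend on the working rank. Models with subgroup effects alone are studied by Gao et al. (2016) and Wang and Zeng (2019).

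These results leave three questions about REM. Can the ridge penalty alone control the error at the optimal rate? How much do the subgroups help? Does an excessive working rank destroy the parametric rate?

In this paper we answer all three. Theorem 4.1 is an oracle inequality for a general loss that permits $r=\infty$ and unbounded factors. Theorems 4.2 and 4.3 give matching minimax rates. For example, suppose that each mode has $n$ subjects in $m$ known subgroups, that the individual factors have relative size $\tau$, and that the penalty of the true tensor is at most one. For $m\le N\le m^{d^2-d+1}$, the minimax squared error is of order

$$
\Big(\frac mN\Big)^{1-1/d}+\min\Big\{\tau^2,\ \tau^{2/d}\Big(\frac nN\Big)^{1-1/d}\Big\}.\tag{1.1}
$$

Theorem 4.4 gives the rate $n/N$ for every bounded tensor of fixed rank and order $d\ge3$, uniformly over all large working ranks.

The main device merges many small CP components into one random rank-one tensor whose variance is dominated by another rank-one tensor. It combines the idea of Maurey's empirical method (Pisier, 1981) with a sign identity of the kind used for multilinear Grothendieck inequalities (Tonge, 1978). The exponent $1-1/d$ is the classical $\ell_q$-ball exponent $1-q/2$ at $q=2/d$ (Donoho and Johnstone, 1994; Rohde and Tsybakov, 2011). For orthogonal tensors, the corresponding Frobenius entropy bound appears in Fan et al. (2023).

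Section 2 fixes the notation and Section 3 defines the estimator. Section 4 states the results, and Section 5 discusses their limits. All proofs are in the Appendix.

## 2. Preparations

### 2.1. Notation and Tensor Background

Let $d\ge2$, $\mathcal X=\prod_{k=1}^d\{1,\dots,n_k\}$ and $n=\max_kn_k$. A tensor is a real function on $\mathcal X$. The rank-one tensor $b^1\circ\cdots\circ b^d$ has entries $\prod_kb^k(x_k)$. For a measure $\nu$ on $\mathcal X$, put $\nu(\Theta)=\int\Theta\,d\nu$ and $\|\Theta\|_\nu^2=\nu(\Theta^2)$. Scalar functions act entrywise, and $[v]=\max\{-1,\min(v,1)\}$ denotes truncation.

We fix a product probability measure $\mu=\mu_1\otimes\cdots\otimes\mu_d$ with full support, such as the uniform one. For a vector $b$ in mode $k$, $\|b\|$ is its $L_2(\mu_k)$-norm.

### 2.2. Observation Model

We observe independent copies $(X_i,Y_i)$, $i\le N$, of an index $X\sim\pi$ and a utility $Y$. Let $\kappa\ge1$ satisfy $\pi\le\kappa\mu$. The true tensor is scaled so that $\|\Theta_0\|_\infty\le1$. The loss $\ell$ satisfies two conditions throughout.

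**Assumption 2.1.** For $|\theta|,|\theta'|\le3/2$, we have $|\ell(y,\theta)-\ell(y,\theta')|\le g(y)|\theta-\theta'|$, where $\mathrm E\{e^{g(Y)/\gamma}\mid X\}\le2$ for some $\gamma>0$.

**Assumption 2.2.** For some $\alpha>0$ and all $|\theta|\le3/2$,
$$\mathrm E\{\ell(Y,\theta)-\ell(Y,\Theta_0(X))\mid X\}\ge\alpha\{\theta-\Theta_0(X)\}^2.$$

These conditions cover the $L_2$-loss with centered sub-exponential errors, and the logistic and Poisson likelihoods. They also cover the absolute loss when the errors have conditional median zero and a density bounded below near zero. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d,\gamma,\alpha$.

## 3. The Multilayer Estimator

### 3.1. General Methodology

The subjects of mode $k$ are partitioned into at most $m_k\le n_k$ subgroups. The REM model is

$$
\Theta(P,Q)=\sum_{j}(p_j^1+q_j^1)\circ\cdots\circ(p_j^d+q_j^d),
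$$

where each nested factor $q_j^k$ is constant on subgroups. We call the summands *columns*. There are at most $r$ of them, and $r=\infty$ allows any finite number. Given $\tau_1,\dots,\tau_d\in[0,1]$, define

$$
a_j=\frac1d\sum_{k=1}^d\Big(\frac{\|p_j^k\|^2}{\tau_k^2}+\|q_j^k\|^2\Big),\qquad J(P,Q)=\sum_ja_j .
$$

If $\tau_k=0$, the factors $p_j^k$ are omitted. The criterion is

$$
L(P,Q)=\frac1N\sum_{i=1}^N\ell\{Y_i,\Theta(P,Q)(X_i)\}+\lambda J(P,Q).\tag{3.1}
$$

Criterion (3.2) of Bi, Qu and Shen, with coefficient $\lambda'$, is the case of the $L_2$-loss, uniform $\mu$ and $\tau_k=1$. To see this, put $\bar n=(\prod_kn_k)^{1/d}$, rescale mode $k$ by $(n_k/\bar n)^{1/2}$, and take $\lambda=d\bar n\lambda'/N$. For equal subgroups, the weights in their numerical studies correspond to $\tau_k^2=m_k/n_k$.

Let $\mathcal D$ be a set of parameters with at most $r$ columns, and let $\mathcal D_1$ be its subset on which $\|\Theta(P,Q)\|_\infty\le1$. We assume one of the following.

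* **Case I.** $\mathcal D=\mathcal D_1$.
* **Case II.** $\mathcal D$ is arbitrary, and $\ell(Y,\cdot)$ is non-increasing on $(-\infty,-1]$ and non-decreasing on $[1,\infty)$.

Case II includes unconstrained REM with ratings in $[-1,1]$. Let $(\hat P,\hat Q)\in\mathcal D$ satisfy $L(\hat P,\hat Q)\le\inf_{\mathcal D}L+\epsilon$. We write $\tilde\Theta=\Theta(\hat P,\hat Q)$ and predict with $\hat\Theta=[\tilde\Theta]$.

### 3.2. Expansion by Layers

Expanding the products gives $\Theta(P,Q)=\sum_{S\subseteq\{1,\dots,d\}}\Theta_S$. Here $\Theta_S=\sum_jb_j^1\circ\cdots\circ b_j^d$, with $b_j^k=p_j^k$ for $k\in S$ and $b_j^k=q_j^k$ otherwise. A tensor has *type $S$* if it depends on each $x_k$, $k\notin S$, only through its subgroup.

Let $n_k^S=n_k$ for $k\in S$ and $n_k^S=m_k$ otherwise. Put

$$
D_S=\max_kn_k^S,\quad M_S=\prod_kn_k^S,\quad\tau_S=\prod_{k\in S}\tau_k,\quad
\lambda_S=(\kappa\tau_S^2)^{1/d}\Big(\frac{D_S}N\Big)^{1-1/d},
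$$

and $D=\max\{D_S:\tau_S>0\}$. For any set $\mathcal B$ of columns, the arithmetic-geometric mean inequality gives

$$
\prod_{k=1}^d\sum_{j\in\mathcal B}\|b_j^k\|^2\le\tau_S^2\Big(\sum_{j\in\mathcal B}a_j\Big)^d.\tag{3.2}
$$

Applying this to single columns yields

$$
\|\Theta_S\|_\mu\le\tau_S\sum_ja_j^{d/2}\le\tau_SJ^{d/2}.\tag{3.3}
$$

## 4. Theoretical Properties

### 4.1. A Uniform Deviation Bound

We begin with the merging device.

**Lemma 4.1.** *For any vectors $b_j^k$, $j\in\mathcal B$, $k\le d$, there is a random tensor $Z=z^1\circ\cdots\circ z^d$, with each $z^k$ a signed sum of the $b_j^k$, such that*

$$
\mathrm EZ=\sum_{j\in\mathcal B}b_j^1\circ\cdots\circ b_j^d,\qquad
\operatorname{Var}Z(x)\le(2d)^d\prod_{k=1}^d\sum_{j\in\mathcal B}b_j^k(x_k)^2.
$$

For the analysis we use the smooth truncation $\phi(\theta)=\int_0^\theta\min\{1,(2-|v|)_+\}\,dv$. It is the identity on $[-1,1]$ and equals $\pm3/2$ outside $[-2,2]$. Both $\phi$ and $\phi'$ are 1-Lipschitz. Define

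$$
K(\Theta)=\mathrm E\big[\ell\{Y,\phi(\Theta(X))\}-\ell\{Y,\Theta_0(X)\}\big],
$$

and let $K_N$ be its sample version. If $\|\Theta\|_\infty\le1$, then $K$ is the usual excess risk, which under the $L_2$-loss is $\|\Theta-\Theta_0\|_\pi^2$. We measure complexity by

$$
\mathcal C(P,Q)=\max_{S:\tau_S>0}\min\Big\{\frac{M_S}N,\ \sum_j\min\Big(\lambda_Sa_j,\frac{D_S}N\Big)\Big\}.
$$

Thus a large column is charged for its parameters, while a small one is charged in proportion to its penalty.

**Proposition 4.1.** *There is $C_0=C_0(d,\gamma,\alpha)$ such that, for every $t\ge0$, with probability at least $1-e^{-t}$,*

$$
|K_N(\Theta)-K(\Theta)|\le\tfrac12K(\Theta)+C_0\Big\{\mathcal C(P,Q)+\frac{D+t}N\Big\}
$$

*simultaneously for all $\Theta=\Theta(P,Q)$ with any number of columns.*

### 4.2. Convergence under a General Loss

Set $A=5C_0$ and

$$
G_\lambda=\max\{\min(rD_S,M_S):A\lambda_S>\lambda\},
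$$

with $G_\lambda=0$ if no such $S$ exists.

**Theorem 4.1.** *For all $\lambda\ge0$, $r\le\infty$ and $t\ge0$, with probability at least $1-e^{-t}$,*

$$
\alpha\|\hat\Theta-\Theta_0\|_\pi^2\le3\inf_{\mathcal D_1}\big\{K(\Theta(P,Q))+\lambda J(P,Q)\big\}+C\,\frac{D+G_\lambda+t}N+2\epsilon .
$$

*In particular, $G_\lambda=0$ when $\lambda\ge A\max_S\lambda_S$. If $J$ in (3.1) is replaced by any non-negative penalty, the inequality holds with $rD$ in place of $G_\lambda$.*

The last statement sharpens Theorem 4.1 of Bi, Qu and Shen to the explicit rate $rn/N$ plus the penalty of the truth, for every sampling distribution. Under Assumptions 2.1 and 2.2, which take the place of their smoothness conditions, it also replaces the exponent of their Theorem 4.2 by the parametric one. The first statement goes further, since it removes $r$ altogether.

The theorem also improves the single-layer theory. The max-quasinorm $\|\Theta\|_{\max}$ is the infimum, over CP decompositions, of the product of the largest Euclidean row norms of the $d$ factor matrices.

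**Corollary 4.1.** *Suppose $\|\Theta_0\|_{\max}\le R^{d/2}$. Let $\hat\Theta$ minimize the average loss, within $1/N$, subject to $\|\Theta\|_\infty\le1$ and $\|\Theta\|_{\max}\le R^{d/2}$. With probability at least $1-e^{-t}$,*

$$
\|\hat\Theta-\Theta_0\|_\pi^2\le C\Big\{\kappa^{1/d}R\Big(\frac nN\Big)^{1-1/d}+\frac{n+t}N\Big\}.
$$

For this estimator under the $L_2$-loss, Ghadermarzy, Plan and Yılmaz (2019) obtain $R^{d/2}(n/N)^{1/2}$. For bounded $\kappa$ and $d\ge3$, the corollary improves the exponents of both $R$ and $n/N$.

### 4.3. Minimax Rates under the $L_2$-Loss

In this subsection $\pi=\mu$ is uniform, $\kappa=1$, $m_k$ divides $n_k$, and the errors $Y-\Theta_0(X)$ are standard normal and independent of $X$. Let $0<B\le1$ and $R>0$. By scaling, this covers any noise level at least as large as the bound on the entries. Define

$$
\mathcal F=\{\Theta(P,Q):\text{at most $r$ columns},\ J(P,Q)\le R,\ \|\Theta(P,Q)\|_\infty\le B\},
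$$

$$
\Psi_S=\min\Big\{B^2,\ \tau_S^2R^d,\ R\tau_S^{2/d}\Big(\frac{D_S}N\Big)^{1-1/d},\ \frac{rD_S}N,\ \frac{M_S}N\Big\},\qquad\Psi=\max_S\Psi_S.
$$

**Theorem 4.2.** *Suppose the subgroups are known and have equal sizes within each mode. For all $N,n_k,m_k,\tau_k,R,B$ and $1\le r\le\infty$,*

$$
c\Psi\le\inf_{\hat\Theta}\sup_{\Theta_0\in\mathcal F}\mathrm E\|\hat\Theta-\Theta_0\|_\mu^2\le C\Psi,
$$

*where the infimum is over all estimators and $c,C$ depend only on $d$. A suitably tuned estimator from Section 3 attains the upper bound.*

Taking $R=B=1$ and $r=\infty$ gives (1.1). In that example, individual factors improve the rate precisely when the number $N/n$ of records per subject exceeds the order $\tau^{-2}$. Consistency is possible with $N\ll n$, when almost every subject is new, provided $m/N\to0$ and $\tau\to0$.

When $m_k=n_k$ and $\tau_k=0$, the tensors used for the lower bound have max-quasinorm at most $R^{d/2}$. Hence Corollary 4.1 is optimal, for instance, when $n_k=n$, $R=1$ and $n\le N\le n^d$.

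We next let the subgroups be unknown. Let $\mathcal F^*$ be the union of the classes $\mathcal F$ over all partitions of each mode $k$ into at most $m_k$ subgroups. Put

$$
\Phi_k=\min\Big\{B^2,\ R^d,\ R\Big(\frac{n_k}N\Big)^{1-1/d},\ \frac{rn_k}N,\ \frac{n_k\log_2m_k}N\Big\},\qquad
\Psi^*=\max(\Psi,\Phi_1,\dots,\Phi_d).
$$

**Theorem 4.3.** *Suppose $\log_2m_k\le\prod_{l\ne k}m_l$ for every $k$. The minimax risk over $\mathcal F^*$ lies between $c\Psi^*$ and $C\Psi^*$, where $c,C$ depend only on $d$.*

In example (1.1), unknown labels add $\min\{1,(n/N)^{1-1/d},n\log_2m/N\}$ to the risk. For $m\ge2$, consistency with $N=O(n)$ therefore requires labels supplied from outside the ratings.

### 4.4. Over-Specified Rank

At a fixed low-rank tensor, the term $\lambda J$ in Theorem 4.1 overstates the bias. Let $\tau_k=1$ for all $k$. The penalty then induces the Hilbert norm

$$
|b|_k^2=\min_{p+q=b}(\|p\|^2+\|q\|^2)=\|b\|^2-\tfrac12\|\bar b\|^2
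$$

on mode $k$, where $q$ ranges over nested factors and $\bar b$ is the vector of $\mu_k$-averages over subgroups. Suppose that

$$
\Theta_0\in\mathcal U=\bigoplus_l\mathcal U_l^1\otimes\cdots\otimes\mathcal U_l^d,\qquad\varrho=\dim\mathcal U\ge1,\tag{4.1}
$$

where, for each $k$, the subspaces $\mathcal U_1^k,\mathcal U_2^k,\dots$ are mutually orthogonal for $|\cdot|_k$. Every tensor of rank $r_0$ satisfies (4.1) with a single block and $\varrho\le r_0^d$. If its factors are orthogonal for these norms, one may take $\varrho=r_0$.

**Theorem 4.4.** *Let $d\ge3$, $\kappa^{-1}\mu\le\pi\le\kappa\mu$ and $\varrho\le r\le\infty$. Take $\lambda=A'\kappa^{1/d}(n/N)^{1-1/d}$ with $A'\ge A$. Constants below may also depend on $A'$ and $\kappa$.*

*(a) Let $\mathcal D$ consist of all parameters with at most $r$ columns and $\|\Theta(P,Q)\|_\infty\le1$. With probability at least $1-e^{-t}$,*

$$
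\|\hat\Theta-\Theta_0\|_\pi^2\le C\Big(\frac{\varrho n+t}N+\epsilon\Big).
$$

*(b) In Case II, let $\mathcal D$ consist of all parameters with at most $r$ columns. Suppose $\epsilon\le n/N$ and $\|U\|_\infty\le\chi\|U\|_\mu$ for all $U\in\mathcal U$. With probability at least $1-e^{-n}$, we have $\|\hat\Theta-\Theta_0\|_\pi^2\le C'n/N$, where $C'$ depends additionally only on $\varrho$ and $\chi$.*

The tuning does not use the true rank. Part (a) needs no condition on identifiability, incoherence or signal strength.

## 5. Discussion

We have shown that the ridge penalty controls the complexity of multilayer factorization at the optimal rate, and we have quantified the value of the subgroups and their labels.

Four limits remain. First, like the consistency theorems of Bi, Qu and Shen, our results concern approximate global minimizers, and we make no claim about computing them. Second, the constants depend on $d$, and the rank-free rates depend on $\kappa$. Third, the minimax theorems do not cover noise much smaller than the entries. Finally, we do not know whether the factor $r_0^d$ in Theorem 4.4 is necessary for the ridge penalty.

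## Appendix

Write $\|\cdot\|_{(w)}$ for the $L_w$-norm of a random variable, $w\ge1$. Let $\sigma_i$ be independent uniform signs. Let $\xi_i$ be independent with density $e^{-|v|}/2$, and put $\Xi(h)=N^{-1}\sum_i\xi_ih(X_i)$. Both sequences are independent of the data.

We use three standard facts (Ledoux and Talagrand, 1991).

* *Symmetrization.* The $L_w$-norm of the supremum of a centered empirical process is at most twice that of its version with random signs.
* *Contraction.* If the $\psi_i$ are 1-Lipschitz and vanish at zero, then $\|\sup_v|\sum_i\sigma_i\psi_i(v_i)|\|_{(w)}\le2\|\sup_v|\sum_i\sigma_iv_i|\|_{(w)}$.
* *Dudley's bound with Gaussian concentration.* For a centered Gaussian process with largest standard deviation $\varsigma$ and metric entropy $H$, the absolute supremum has $L_w$-norm at most $C(\int_0^\varsigma H^{1/2}+\varsigma\sqrt w)$.

We also use the theorem of Warren (1968): $s\ge W$ polynomials of degree at most $d$ in $W$ real variables have at most $(4eds/W)^W$ sign patterns in $\{-1,1\}^s$.

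### Proof of Lemma 4.1

Let $(\zeta_j^1,\dots,\zeta_j^d)$, $j\in\mathcal B$, be independent and uniform on the sign vectors with product one. Put $z^k=\sum_j\zeta_j^kb_j^k$. A product over a nonempty proper subset of the coordinates of such a vector has mean zero. Hence $\mathrm E\prod_k\zeta_{j_k}^k$ is one if $j_1=\cdots=j_d$ and zero otherwise, which gives the mean.

For fixed $k$, the $\zeta_j^k$ are independent uniform signs. The Hölder and Khintchine inequalities give

$$
\mathrm EZ(x)^2\le\prod_k\|z^k(x_k)\|_{(2d)}^2\le(2d)^d\prod_k\sum_jb_j^k(x_k)^2.\qquad\square
$$

### Two Lemmas on Polynomial Families

A *polynomial family* is the image $\mathcal A$ of a map from $\mathbb R^W$, $W\ge1$, to tensors, whose entries are polynomials of degree at most $d$. Put $\mathcal H=\{[U]:U\in\mathcal A\}$.

Srebro, Alon and Jaakkola (2005) applied Warren's theorem to matrix completion, and Zhang and Kileel (2023) bound covering numbers of polynomial images. We need a local bound after truncation. We obtain it from a Poisson version of random hyperplane tessellation (Plan and Vershynin, 2014).

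**Lemma A.1.** *Let $\nu$ be a finite measure, $\delta>0$ and $0<\eta\le1$. Every $\eta\delta$-separated subset of $\{h\in\mathcal H:\|h\|_\nu\le\delta\}$ in $L_2(\nu)$ has log-cardinality at most $CW\log(e/\eta)$.*

*Proof.* Rescale $\nu$ so that $\delta=1$. Let $\{x_i\}$ be a Poisson process of intensity $\nu$, put $\Lambda(U)=\sum_i\sigma_iU(x_i)$, and let $\vartheta$ be an independent standard Cauchy variable. Take $U,U'$ whose truncations have norm at most one and distance at least $\eta$. We claim that $\vartheta$ lies strictly between $\Lambda(U)$ and $\Lambda(U')$ with probability at least $c\eta^4$.

The set $H=\{\max(|U|,|U'|)>1\}$ has $\nu(H)\le2$. Let $\omega,\omega'$ be the contributions to $\Lambda(U),\Lambda(U')$ from points outside $H$. They are independent of the points in $H$. Their odd cumulants vanish and their even cumulants are at most one, so their sixth moments are bounded by an absolute constant.

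Suppose first that $\mathrm E(\omega-\omega')^2=\int_{H^c}(U-U')^2d\nu\ge\eta^2/2$. With probability at least $e^{-2}$, no point falls in $H$. By the Cauchy-Schwarz inequality, the separation probability is at least

$$
c\,\mathrm E\frac{|\omega-\omega'|}{1+\omega^2+\omega'^2}
\ge c\,\frac{\{\mathrm E(\omega-\omega')^2\}^2}{\mathrm E\{|\omega-\omega'|^3(1+\omega^2+\omega'^2)\}}\ge c\eta^4.
$$

Otherwise $\int_H([U]-[U'])^2d\nu\ge\eta^2/2$. For $x\in H$, consider the following event:

* the process has exactly one point in $H$, located at $x$;
* its sign $\sigma$ satisfies $\sigma\{U(x)-U'(x)\}(\omega-\omega')\ge0$;
* $\omega^2+\omega'^2\le4$.

These events are disjoint for different $x$ and have probability at least $e^{-2}\nu(\{x\})/4$. On such an event, the open interval between $\Lambda(U)$ and $\Lambda(U')$ contains the open interval between $\omega+\sigma[U(x)]$ and $\omega+\sigma[U'(x)]$. The latter lies in $[-3,3]$. The separation probability is therefore at least $c\int_H|[U]-[U']|\,d\nu\ge c\eta^2$, proving the claim.

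Now consider $M>e^W$ separated elements. By a union bound, some $s=\lceil C\eta^{-4}\log M\rceil\ge W$ realizations of $(\Lambda,\vartheta)$ separate every pair, without ties. Each $\Lambda(U)-\vartheta$ is a polynomial of degree at most $d$ in the parameters. By Warren's theorem, $y=(\log M)/W$ satisfies $e^y\le C\eta^{-4}y$. Hence $y\le C\log(e/\eta)$. $\square$

**Lemma A.2.** *Let $\mathcal G=\{h\in\mathcal H:\|h\|_\pi\le\delta\}$. For $w\ge W$,*

$$
\Gamma:=\Big\|\sup_{h\in\mathcal G}|\Xi(h)|\Big\|_{(w)}\le C\big(\delta\sqrt{w/N}+w/N\big).
$$

*Proof.* Let $T_0=\sup_{\mathcal G}\sum_ih(X_i)^2$, and let $\mathcal E_i$ be independent standard exponential variables. We first show that, conditionally on the $X_i$,

$$
\Big\|\sup_{\mathcal G}\sum_i\mathcal E_ih(X_i)^2\Big\|_{(w)}\le C(T_0+w).\tag{A.1}
$$

Choose an integer $l_0\ge2$ with $l^2e^{1-l/2}\le1/48$ for $l\ge l_0$. For integers $l\ge l_0$, let $\beta_{il}$ and $\beta'_{il}$ be independent Bernoulli variables with means $l^{-3}$ and $l^3e^{1-l}$. Their product has mean $e^{1-l}$, so $l_0+\sum_ll\beta_{il}\beta'_{il}$ stochastically dominates $\mathcal E_i$. Define the almost surely finite measures

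$$
\nu_1=\sum_{i,l}l\beta_{il}\beta'_{il}\,\delta_{X_i}\ \le\ \nu_2=\sum_{i,l}l\beta_{il}\,\delta_{X_i}.
$$

It suffices to bound $T_1=\sup_{\mathcal G}\|h\|_{\nu_1}^2$.

Fix $y>2T_0$. On the event $y<T_1\le2y$, choose $h\in\mathcal G$ with $y<\|h\|_{\nu_1}^2\le2y$, depending only on the products $\beta_{il}\beta'_{il}$. Given these products, $\|h\|_{\nu_2}^2-\|h\|_{\nu_1}^2$ has mean at most $T_0\sum_{l\ge2}l^{-2}\le T_0$. Thus $\|h\|_{\nu_2}^2\le3y$ with conditional probability at least $1/2$.

By Lemma A.1, the set $\{h\in\mathcal H:\|h\|_{\nu_2}^2\le3y\}$ contains a $\sqrt y/2$-net of size at most $e^{CW}$, depending only on $\beta$. When both preceding events occur, some net element $h'$ satisfies $\|h'\|_{\nu_1}^2\ge y/4$. Since $e^{lv/2}-1\le ve^{l/2}$ for $v\in[0,1]$, every net element satisfies

$$
\mathrm E\big\{e^{\|h'\|_{\nu_1}^2/2}\mid\beta\big\}
\le\exp\Big\{\sum_{i,l}\beta_{il}l^3e^{1-l/2}h'(X_i)^2\Big\}\le e^{y/16}.
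$$

Markov's inequality and a union bound give $\mathrm P(y<T_1\le2y)\le2e^{CW-y/16}$. Summing over dyadic multiples of $y$ and integrating proves (A.1).

In distribution, $\xi_i$ is $\sqrt{2\mathcal E_i}$ times an independent standard normal variable. Condition on the $X_i$ and $\mathcal E_i$, and apply Dudley's bound, using Lemma A.1 for the measure $\sum_i2\mathcal E_i\delta_{X_i}$. Together with (A.1), this gives

$$
N\Gamma\le C\{w(\|T_0\|_{(w)}+w)\}^{1/2}.
$$

Symmetrization, contraction and Jensen's inequality, with $\mathrm E|\xi_i|=1$, give $\|T_0\|_{(w)}\le N\delta^2+CN\Gamma$. Solving for $\Gamma$ completes the proof. $\square$

### Proof of Proposition 4.1

Write $h_\Theta=\phi(\Theta)-\Theta_0$. Fix $u\ge D/N$ and $\delta^2\ge u$. Let $\mathcal T$ be the set of tensors $\Theta(P,Q)$ with $\mathcal C(P,Q)\le u$ and $\|h_\Theta\|_\pi\le\delta$. Only sets $S$ with $\tau_S>0$ occur below.

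*Step 1: merging.* If $M_S\le Nu$, let $\mathcal A_S$ be the space of all tensors of type $S$. Otherwise, let it consist of sums of at most $2Nu/D_S$ rank-one tensors of type $S$. The sum $\mathcal A=\sum_S\mathcal A_S$ is a polynomial family with at most $w=2^{d+1}dNu$ parameters.

We claim that each $\Theta\in\mathcal T$ admits a finitely valued random $Z\in\mathcal A$ and a deterministic $V\in\mathcal A$ such that

$$
\mathrm E_ZZ=\Theta,\qquad\operatorname{Var}_ZZ(x)\le V(x)\ \text{ for all }x,\qquad\pi(V)\le Cu.\tag{A.2}
$$

It suffices to treat each $\Theta_S$ and add independent constructions. If $M_S\le Nu$, take $Z=\Theta_S$ and $V=0$.

Otherwise $\sum_j\min(\lambda_Sa_j,D_S/N)\le u$. Put $a_*=D_S/(N\lambda_S)$, so that $\kappa\tau_S^2a_*^d=D_S/N$. Keep every column with $a_j>a_*$. Divide the others greedily into batches with $\sum_{j\in\mathcal B}a_j\le2a_*$, all but at most one of which have sum at least $a_*$. The number of kept columns and batches is at most $Nu/D_S+1\le2Nu/D_S$.

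Apply Lemma 4.1 independently to the batches. Let $Z$ be the sum of the resulting tensors and the kept columns of $\Theta_S$, and let $V$ be the sum of the variance bounds. Both belong to $\mathcal A_S$. By (3.2),

$$
\pi(V)\le\kappa\mu(V)\le(2d)^d\,\frac{2Nu}{D_S}\,\kappa\tau_S^2(2a_*)^d=2(4d)^du.
$$

This proves (A.2).

*Step 2: the multiplier process.* For any tensor $Z$, we have $h_Z(x)=\psi_x([U(x)])$, where

$$
U=(Z-\Theta_0)/3,\qquad\psi_x(v)=\phi(\Theta_0(x)+3v)-\Theta_0(x).
$$

The function $\psi_x$ is 3-Lipschitz and vanishes at zero. It is concave on $[0,1]$ with $\psi_x(1)\ge1/2$, and convex on $[-1,0]$ with $\psi_x(-1)\le-1/2$. Hence

$$
|h_Z|\ge\tfrac12\big|[(Z-\Theta_0)/3]\big|.\tag{A.3}
$$

By contraction and Lemma A.2 for $(\mathcal A-\Theta_0)/3$, the supremum of $|\Xi(h_Z)|$ over $Z\in\mathcal A$ with $\|h_Z\|_\pi\le2^l\delta$ has $L_w$-norm at most $C2^l\delta\sqrt u$, for each $l\ge0$. Summing over dyadic shells shows that

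$$
\Upsilon=\sup_{Z\in\mathcal A}\frac{|\Xi(h_Z)|}{\delta^2+\|h_Z\|_\pi^2}
\quad\text{satisfies}\quad\|\Upsilon\|_{(w)}\le C\sqrt u/\delta.
$$

Let $\Upsilon'$ be the supremum of $N^{-1}\sum_i|\xi_i|\,[V(X_i)]$ over non-negative $V\in\mathcal A$ with $\pi(V)\le Cu$. For these $V$, we have $\|[V]\|_\pi^2\le\pi([V])\le Cu$. Symmetrization and Lemma A.2 give $\|\Upsilon'\|_{(w)}\le Cu$.

For $\Theta,Z,V$ as in (A.2), Taylor's formula and the properties of $\phi$ give

$$
|h_\Theta-\mathrm E_Zh_Z|\le\min(V/2,3)\le3[V],\qquad
\mathrm E_Z\|h_Z\|_\pi^2\le2\delta^2+2\pi(V)\le C\delta^2.
$$

Thus $|\Xi(h_\Theta)|\le C\delta^2\Upsilon+3\Upsilon'$, and

$$
\Big\|\sup_{\mathcal T}|\Xi(h_\Theta)|\Big\|_{(w)}\le C\delta\sqrt u.\tag{A.4}
$$

*Step 3: the loss.* Symmetrization, contraction and Assumption 2.1 give

$$
\Big\|\sup_{\mathcal T}|K_N-K|\Big\|_{(w)}\le4\Big\|\sup_{\mathcal T}\Big|\frac1N\sum_i\sigma_ig(Y_i)h_\Theta(X_i)\Big|\Big\|_{(w)}.
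$$

Given $X_i$, the variable $g(Y_i)$ is stochastically dominated by $\gamma(|\xi_i|+1)$. After coupling, contraction and Jensen's inequality bound the right side by a constant times the left side of (A.4). Since $w\ge Nu$, Markov's inequality yields a constant $C_1$ such that

$$
\mathrm P\Big(\sup_{\mathcal T}|K_N-K|>C_1\delta\sqrt u\Big)\le e^{-Nu}.\tag{A.5}
$$

*Step 4: peeling.* Let $\beta=\max\{1,(4C_1/\alpha)^2\}$. Apply (A.5) with $u_l=2^l(D+t)/N$ and $\delta_l^2=\beta u_l$ for all $l\ge0$. The failure probabilities sum to at most $e^{-t}$.

Given $(P,Q)$, take the smallest $l$ with $u_l\ge\max(\mathcal C,\|h_\Theta\|_\pi^2/\beta)$. Then $u_l\le u_0+2\mathcal C+2\|h_\Theta\|_\pi^2/\beta$, so

$$
|K_N-K|\le C_1\sqrt\beta\,(u_0+2\mathcal C)+\tfrac\alpha2\|h_\Theta\|_\pi^2.
$$

By Assumption 2.2, the last term is at most $K/2$. $\square$

### Proof of Theorem 4.1

Write $\hat J=J(\hat P,\hat Q)$. In both Cases I and II, applying $\phi$ to $\tilde\Theta$ does not increase the loss. For $(P,Q)\in\mathcal D_1$ and $\Theta=\Theta(P,Q)$, it follows that

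$$
K_N(\tilde\Theta)+\lambda\hat J\le K_N(\Theta)+\lambda J(P,Q)+\epsilon.\tag{A.6}
$$

Considering separately the sets with $A\lambda_S\le\lambda$ and those with $A\lambda_S>\lambda$, we have $\mathcal C\le\lambda J/A+G_\lambda/N$ on $\mathcal D$. Applying Proposition 4.1 to both sides of (A.6) gives

$$
\tfrac12K(\tilde\Theta)+\tfrac45\lambda\hat J\le\tfrac32K(\Theta)+\tfrac65\lambda J(P,Q)+2C_0\frac{D+G_\lambda+t}N+\epsilon.\tag{A.7}
$$

Since $|\hat\Theta-\Theta_0|\le|\phi(\tilde\Theta)-\Theta_0|$, we have $\alpha\|\hat\Theta-\Theta_0\|_\pi^2\le K(\tilde\Theta)$, and the result follows. For an arbitrary non-negative penalty, use $\mathcal C\le rD/N$ instead. $\square$

### Proof of Corollary 4.1

Take $m_k=n_k$, $\tau_k=0$ and $r=\infty$. After balancing the modes, each feasible tensor has a decomposition with all squared row norms at most $2R$, and hence with $J\le2R$. Let $\mathcal D$ consist of these decompositions. For $\lambda=A\lambda_\emptyset$, the estimator minimizes (3.1) over $\mathcal D$ within $\epsilon=2\lambda R+1/N$. Apply Theorem 4.1. $\square$

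### Proof of Theorem 4.2

*Upper bound.* We prove a stronger statement for later use. If the partitions range over at most $e^H$ candidates, not necessarily balanced, then the minimax risk over the union of the classes is at most

$$
C(\Psi+H/N).\tag{A.8}
$$

Proposition 4.1 holds for all candidates at once with $t+H$ in place of $t$. So Theorem 4.1 holds with the same replacement when (3.1) is also minimized over the candidates.

If $\Psi\ge\min(B^2,R^d)$, the zero estimator, corresponding to $\mathcal D=\{0\}$, suffices by (3.3). Assume otherwise. Then, for each $S$, one of the last four terms of $\Psi_S$ is at most $\Psi$. Note that

$$
R\lambda_S=(\tau_S^2R^d)^{1/d}(D_S/N)^{1-1/d}.\tag{A.9}
$$

Since $\min(rD_S,M_S)\ge D_S$, we obtain $\min(\tau_S^2R^d,D_S/N)\le\Psi$ for every $S$. Put $T=\{k:\tau_k^2R^d\le\Psi\}$. Taking $S=\emptyset$ and $S=\{k\}$ shows that $\max_km_k\le N\Psi$, and that $n_k\le N\Psi$ for $k\notin T$.

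Use the estimator with $\tau_k$ replaced by zero for $k\in T$. Let $\mathcal D$ be the full Case I parameter space, $\lambda=A\Psi/R$ and $\epsilon=\Psi$. For this estimator, $D\le N\Psi$. If $S\cap T=\emptyset$ and $A\lambda_S>\lambda$, then $R\lambda_S>\Psi$, and (A.9) forces $\tau_S^2R^d>\Psi$. Consequently $\min(rD_S,M_S)\le N\Psi$. This shows that $G_\lambda\le N\Psi$.

As a comparator, average $\Theta_0$ over its subgroups in the modes of $T$. This replaces $(p_j^k,q_j^k)$ by $(0,q_j^k+\bar p_j^k)$ for $k\in T$. The result has entries bounded by $B$ and penalty at most $2R$. It is the orthogonal projection of $\Theta_0$ onto a space containing all its components with $S\cap T=\emptyset$. By (3.3), its distance from $\Theta_0$ is at most

$$
\sum_{S\cap T\ne\emptyset}\tau_SR^{d/2}\le2^d\sqrt\Psi.
$$

Integrating Theorem 4.1 over $t$ and using $1/N\le\Psi$ proves (A.8).

*Lower bound.* Fix $S$ with $\tau_S>0$. The *cells* of mode $k$ are its subjects if $k\in S$ and its subgroups otherwise. Relabel the modes so that mode 1 has $D_S$ cells.

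Choose powers of two $s_k\le n_k^S$, $k\ge2$, with $s=\prod_{k\ge2}s_k\le r$. Divide the cells of mode $k\ge2$ into $s_k$ blocks, each of mass between $1/(2s_k)$ and $2/s_k$. A cell of mode 1 and one block from each other mode define a box. There are $sD_S$ boxes. Consider all tensors equal to $v$ or $-v$ on each box, where

$$
v^2=2^{-d}\min\{B^2,\ \tau_S^2R^ds^{1-d},\ sD_S/N\}.
$$

Each such tensor is a sum of $s$ rank-one tensors $f_j$ of type $S$, one for each choice of blocks, with $\|f_j\|_\mu^2\le2^dv^2/s$. Use individual factors in the modes of $S$ and nested factors elsewhere. Balancing their norms gives $a_j=(\|f_j\|_\mu^2/\tau_S^2)^{1/d}\le R/s$. All these tensors therefore belong to $\mathcal F$. The product of the largest squared row norms is $sv^2\prod_{k\ge2}(s/s_k)=v^2s^{d-1}\le R^d$, which justifies the remark on the max-quasinorm in Section 4.3.

Changing the sign on one box changes the law of the sample by a Kullback-Leibler divergence of at most $2^dNv^2/(sD_S)\le1$. By Pinsker's inequality, under independent uniform signs, any guess of one sign errs with probability at least $(1-2^{-1/2})/2$. Guess it by the sign of the average of the estimator over the box. A wrong guess entails a squared error of at least $v^2$ times the mass of the box. Summing over boxes, as in Assouad's lemma, gives a minimax risk of at least $cv^2$.

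Put $s_*=(\tau_S^2R^dN/D_S)^{1/d}$. If $s_*<1$, take $s=1$, which gives $v^2\ge c\Psi_S$. Otherwise, choose the $s_k$ so that

$$
2^{-d}\min(s_*,r,M_S/D_S)\le s\le\min(s_*,r,M_S/D_S).
$$

Then $\tau_S^2R^ds^{1-d}\ge sD_S/N$. Since $s_*D_S/N=R\lambda_S$, we again have $v^2\ge c\Psi_S$. Maximizing over $S$ completes the proof. $\square$

### Proof of Theorem 4.3

*Lower bound.* Theorem 4.2 gives $c\Psi$. Fix $k$ with $m_k\ge2$, since otherwise $\Phi_k=0$. Repeat the preceding construction with mode $k$ in the role of mode 1. Take its cells to be its $n_k$ subjects, and use balanced subgroups in the other modes. Replace $\tau_S$ by one and $r$ by $\min(r,\lfloor\log_2m_k\rfloor)$.

The subjects of mode $k$ have at most $2^s\le m_k$ distinct sign vectors. Grouping them by these vectors makes every factor a nested factor, so the tensors lie in $\mathcal F^*$. As $\prod_{l\ne k}m_l\ge\log_2m_k$, the resulting bound is at least $c\Phi_k$.

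*Upper bound.* Let $I=\{k:n_k\log_2m_k>N\Psi^*\}$. Replace the partitions in the modes of $I$ by singletons, which enlarges the class. The remaining partitions have at most $e^H$ choices, with $H\le dN\Psi^*$. Use primes for the quantities after this replacement. By (A.8), it suffices to show that $\Psi'_S\le\Psi^*$ for every $S$. This is immediate if $I$ is empty.

If $D'_S=n_k$ for some $k\in I$, then $\Psi'_S$ is at most the minimum of the first four terms of $\Phi_k$. By the definition of $I$, that minimum equals $\Phi_k\le\Psi^*$.

Otherwise $D'_S=D_S$ is attained in a mode outside $I$. For any $k\in I$, we then have $M_S\ge D_Sm_k\ge n_k\log_2m_k>N\Psi^*$. So the last term of $\Psi_S$ does not attain the minimum, and increasing it leaves $\Psi'_S=\Psi_S$. $\square$

### Proof of Theorem 4.4

Let $\|\cdot\|_\otimes$ be the Hilbert tensor product of the norms $|\cdot|_k$, so that $2^{-d/2}\|\Theta\|_\mu\le\|\Theta\|_\otimes\le\|\Theta\|_\mu$. Define

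$$
\mathcal J(\Theta)=\inf\Big\{\sum_j\|f_j\|_\otimes^{2/d}:\ \Theta=\sum_jf_j\text{ is a finite sum of rank-one tensors}\Big\}.
$$

This functional is subadditive. Every column satisfies $\|f_j\|_\otimes^{2/d}\le a_j$, and every rank-one tensor has a representation attaining equality.

Let $\Pi$ and $\Pi_l^k$ be the orthogonal projections onto $\mathcal U$ and $\mathcal U_l^k$ for these norms. For $f=b^1\circ\cdots\circ b^d$, we have $\Pi f=\sum_l\Pi_l^1b^1\circ\cdots\circ\Pi_l^db^d$. The Hölder and Bessel inequalities give

$$
\mathcal J(\Pi f)\le\sum_l\prod_k|\Pi_l^kb^k|_k^{2/d}\le\|f\|_\otimes^{2/d}.\tag{A.10}
$$

Expansion in an orthonormal basis of rank-one tensors gives

$$
\mathcal J(U)\le\varrho^{1-1/d}\|U\|_\otimes^{2/d},\qquad U\in\mathcal U.\tag{A.11}
$$

By (A.10), the infimum defining $\mathcal J(\Theta_0)$ may be restricted to terms in $\mathcal U$. More than $\varrho$ such terms satisfy a nontrivial relation $\sum_jc_jf_j=0$. The function $v\mapsto\sum_j(1+vc_j)^{2/d}\|f_j\|_\otimes^{2/d}$ is concave and non-negative on the interval where all $1+vc_j\ge0$. It is therefore minimized at a finite endpoint, where one term disappears. Hence $\varrho\le r$ columns suffice to approach $\mathcal J(\Theta_0)$, and (A.6) yields

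$$
K_N(\tilde\Theta)+\lambda\hat J\le\lambda\mathcal J(\Theta_0)+\epsilon.\tag{A.12}
$$

Let $\hat f_j$ be the fitted columns and $\hat a_j$ their penalties. As in the rounding argument of Beck and Fiala (1981), take a vertex $(c_j)$ of the polytope

$$
\Big\{(c_j):|c_j|\le1,\ \sum_jc_j\Pi\hat f_j=0\Big\}.
$$

The set $I=\{j:|c_j|<1\}$ has at most $\varrho$ elements. Put $T=\sum_{j\notin I}\hat a_j$. Both choices of sign in $\sum_j(1\pm c_j)\Pi\hat f_j$ represent $\Pi\tilde\Theta$. Averaging the two bounds from (A.10) gives

$$
\mathcal J(\Pi\tilde\Theta)\le\sum_j\frac{(1+c_j)^{2/d}+(1-c_j)^{2/d}}2\,\hat a_j\le\hat J-(1-2^{2/d-1})T\le\hat J-T/5.
$$

The last inequality uses $d\ge3$. With $\Delta=\tilde\Theta-\Theta_0$, subadditivity and (A.11) give

$$
\mathcal J(\Theta_0)-\hat J\le\varrho^{1-1/d}\|\Pi\Delta\|_\otimes^{2/d}-T/5.
$$

Also, $\mathcal C(\hat P,\hat Q)\le\varrho n/N+\lambda T/A$. Combine these bounds with (A.12) and Proposition 4.1. Since $A=5C_0$, the terms in $T$ cancel, leaving

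$$
\tfrac12K(\tilde\Theta)\le C\Big(\frac{\varrho n}N\Big)^{1-1/d}\|\Pi\Delta\|_\otimes^{2/d}+C\frac{\varrho n+t}N+\epsilon.\tag{A.13}
$$

For (a), we have $\|\Pi\Delta\|_\otimes^2\le\|\Delta\|_\mu^2\le\kappa K(\tilde\Theta)/\alpha$. Young's inequality bounds the first term on the right of (A.13) by $K(\tilde\Theta)/4+C\varrho n/N$. This proves (a).

For (b), take $t=n$. We may assume $n\le N$, since the error never exceeds four. By (A.11), $\mathcal J(\Theta_0)\le\varrho$. Then (A.7) gives $\hat J\le C\varrho$, and (3.3) gives $\|\Delta\|_\mu\le C'$.

Put $h=h_{\tilde\Theta}$. By (A.3), $|\Delta|\le6|h|$ wherever $|\Delta|\le3$, and $\mu\{|\Delta|>3\}\le4\|h\|_\mu^2$. Therefore

$$
\mu(|\Delta|)\le6\|h\|_\mu+2\|\Delta\|_\mu\|h\|_\mu\le C'\|h\|_\mu.
$$

For $U\in\mathcal U$, we have $\langle\Delta,U\rangle_\otimes=\mu(\Delta U')$, where $U'$ results from applying $b\mapsto b-\bar b/2$ in every mode. Moreover, $\|U'\|_\infty\le(3/2)^d2^{d/2}\chi\|U\|_\otimes$. It follows that

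$$
\|\Pi\Delta\|_\otimes^2\le C'\|h\|_\mu^2\le C'K(\tilde\Theta).
$$

Young's inequality in (A.13) now proves (b). $\square$
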